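# A SHORT PROOF OF DESCENT FOR DUAL PRECONDITIONED GRADIENT METHODS ON POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polynomials of degree above two do not have Lipschitz derivatives, so the classical descent lemma does not apply to them. The paper *Gradient Preconditioning for Non-Lipschitz Smooth Nonconvex Optimization* states that a power preconditioner restores sufficient decrease on every univariate polynomial, and that sufficient decrease yields an $O(1/T)$ stationarity rate. We give a short, self-contained proof of the first statement. The preconditioned derivative is globally Lipschitz, and integrating this bound along one step gives the descent inequality. The argument also provides an explicit step size that is independent of the starting point and of the order of the preconditioner. The rate then follows by the usual telescoping sum.

## 1 INTRODUCTION

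Most analyses of first-order methods begin by showing that each step lowers the objective by a definite amount. For gradient descent, this follows by integrating a Lipschitz bound on the gradient. Dual Preconditioned Gradient Descent (DPGD), due to Maddison et al. (2021), is designed for objectives that have no such bound. It passes the gradient through a nonlinear map before taking a step.

Anonymous (n.d.), which we call the source paper, states two theorems about DPGD on nonconvex functions. Its Theorem 3.2 assumes a descent condition and derives a rate. Its Theorem 4.1 asserts that the condition holds for all univariate polynomials. The analytic work lies in the second theorem. The argument given for it divides the line into intervals of small and large derivative. It uses local Lipschitz constants on the former, and compactness and asymptotic estimates for a quotient on the latter. It also has a gap (Remark 4.2).

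Two bodies of work offer other routes to such a result. The first bounds the Hessian by a function of the gradient norm. Zhang et al. (2020, Lemma 2) observed that univariate polynomials satisfy $|f''|\le L_0+L_1|f'|$, and Chen et al. (2023) and Li et al. (2023) allow more general bounds. Tyurin (2025, Lemmas 4.3 and 4.5) uses a change of variable to control the variation of the gradient under such a bound, and then estimates the Taylor remainder. To obtain Theorem 4.1 this way, one must still compare that remainder with the linear term of the DPGD step.

The second works with anisotropic smoothness, a global upper bound on $f$ that implies sufficient decrease (Laude et al., 2021, Remark 3.10). Its local counterpart is a bound on the Jacobian of the preconditioned gradient. Laude & Patrinos (2022, Remark 4.2) discuss the difficulty of passing from the local bound to the global one. Léger & Aubin-Frankowski (2023) do so using cross-curvature, and Oikonomidis et al. (2025) give first- and second-order sufficient conditions. Bodard & Patrinos (2025) connect the two approaches through a growth condition on the Hessian and the gradient.

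We borrow the comparison of $f''$ with $f'$ from the first body of work, and the idea of differentiating the preconditioned gradient from the second. On the line, these two ideas lead to the theorem through a single integral. No remainder estimate, Grönwall-type inequality or generalized convexity is needed.

**Contributions.** We keep the theorem numbers of the source paper and provide:

- A two-step proof of Theorem 4.1 using only one-variable calculus, with an explicit step size and descent constant.
- A proof of the extension to other preconditioners, including the relativistic one, which the source paper asserts without proof.

We also prove Theorem 3.2 in full generality so that the analysis is complete. Its original proof is already a single telescoping sum, and we claim no simplification of that step.

## 2 BACKGROUND

We consider the minimization of a differentiable function $f:\mathbb R^d\to\mathbb R$, and write $x_\star$ for a global minimizer when one exists.

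**Definition 2.1 (Bregman divergence and conjugate).** For a differentiable convex function $k:\mathbb R^d\to\mathbb R$, let

$$D_k(q,p)=k(q)-k(p)-\langle\nabla k(p),q-p\rangle,\qquad k^*(u)=\sup_q\{\langle u,q\rangle-k(q)\}.$$

When $u=\nabla k(p)$, the supremum is attained at $q=p$. Hence, if $k(0)=0$,

$$k^*(\nabla k(p))=\langle \nabla k(p),p\rangle-k(p)=D_k(0,p). \tag{1}$$

### 2.1 The DPGD Iteration

A *preconditioner* is a differentiable convex function $k\ge0$ with $k(0)=0$. In the terminology of the source paper, it is *Legendre* if it is also strictly convex and $\|\nabla k(p)\|\to\infty$ as $\|p\|\to\infty$. Given $x_0$ and $L^*>0$, DPGD computes

$$x_{i+1}=x_i-\frac1{L^*}\nabla k(\nabla f(x_i)). \tag{2}$$

## 3 CONVERGENCE OF DPGD UNDER SUFFICIENT DECREASE

In this section we recall the descent condition and the rate that it implies.

**Definition 3.1.** DPGD satisfies the **generalized descent condition** for $(f,k)$ with constant $\eta>0$ if

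$$f(x_{i+1})-f(x_i)\le-\eta\,k^*(\nabla k(\nabla f(x_i)))\qquad\text{for all } i\ge0. \tag{3}$$

By (1), the right-hand side measures how far $x_i$ is from being stationary. The total decrease of $f$ is finite, so this measure must become small.

**Theorem 3.2.** *Let $f$ have a minimizer $x_\star$, let $k$ be a Legendre preconditioner, and suppose that (3) holds. Then $\nabla f(x_i)\to0$, and for every $T\ge0$,*

$$\min_{0\le i\le T}D_k(0,\nabla f(x_i))\le\frac{f(x_0)-f(x_\star)}{\eta(T+1)}. \tag{4}$$

Appendix A.1 contains the proof.

**Remark 3.3.** The source paper describes this conclusion as convergence to a stationary point. In general that must be read as a statement about the gradients. For example, gradient descent with a small step on $f(x)=x^2e^{-x^2}$ satisfies (3). Starting from $x_0=2$, its iterates increase to infinity, since $f'<0$ on $[2,\infty)$.

## 4 MATCHING PRECONDITIONERS TO POLYNOMIALS

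We now take $d=1$ and verify the descent condition.

### 4.1 Power Preconditioners

If $f$ has degree $n$, then $|f'|$ grows like $|x|^{n-1}$, and its $(n-1)$-th root grows only linearly. The preconditioner below takes this root, or a higher one, when the derivative is large. It leaves small derivatives unchanged. This suggests that $k'\circ f'$ is Lipschitz, and that it can replace $f'$ in the proof of the classical descent lemma.

**Theorem 4.1.** *Let $f(x)=\sum_{j=0}^n a_jx^j$ with $n\ge2$. For a real number $N\ge n$, let*

$$k(p)=\begin{cases}\frac12|p|^2&\text{if }|p|\le1,\\[2pt] \frac{N-1}{N}|p|^{\frac N{N-1}}+\frac1N-\frac12&\text{otherwise.}\end{cases} \tag{5}$$

*There is a finite constant $L_f$, depending only on $f$, with the following property. For every positive $L^*\ge L_f$ and every starting point, DPGD satisfies the generalized descent condition with $\eta=1/L^*$. If $a_n\neq0$, one may take*

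$$L_f=\sup_{x\in\mathbb R}\frac{|f''(x)|}{\max\{1,|f'(x)|\}^{\frac{n-2}{n-1}}}. \tag{6}$$

Appendix A.2 contains the proof. The polynomial need not be convex or bounded below.

**Remark 4.2.** The source statement leaves the choice of $L^*$ implicit, but some restriction is necessary. For $f(x)=x^2/2$, $L^*=1/2$ and $x_0=1$, the iterates alternate between $1$ and $-1$, so (3) fails for every $\eta>0$. The original argument divides by $f(x_{i+1})-f(x_i)$ without showing that this difference is negative, and so does not detect the restriction.

**Remark 4.3.** For $f(x)=ax^2/2$ with $a>0$, formula (6) gives $L_f=a$. With $N=2$ and $L^*=a$, equality holds in (3). Thus the constant $\eta=1/L^*$ cannot be increased in general.

Combining the two theorems gives the convergence guarantee for polynomials. In this case the iterates themselves converge.

**Corollary 4.4.** *In the setting of Theorem 4.1, suppose that $f$ is bounded below. Then $(x_i)$ converges monotonically to a stationary point of $f$, and (4) holds with $\eta=1/L^*$.*

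Appendix A.3 contains the proof.

### 4.2 Other Preconditioners

The exact formula (5) matters only for the constants. Any preconditioner bounded by a multiple of it also gives descent.

**Proposition 4.5.** *Let $f$, $k$ and $L_f$ be as in Theorem 4.1, and let $h$ be a preconditioner with $h\le Ck$ for some $C>0$. For every positive $L^*\ge8CL_f$ and every starting point, DPGD satisfies the generalized descent condition for $(f,h)$ with $\eta=2^{1-N}/L^*$.*

Appendix A.4 contains the proof. By continuity, the hypothesis holds whenever $h/k$ is bounded near zero and near infinity. It therefore covers every preconditioner with the same body and tail growth as (5). It also covers the family

$$h(p)=\frac1A\Big((\delta|p|^a+1)^{A/a}-1\Big),\qquad \delta>0,\quad a\ge2,\quad 1\le A\le\frac N{N-1},$$

which includes the relativistic preconditioner $\sqrt{p^2+1}-1$.

## 5 CONCLUSION

A power preconditioner of sufficiently high order turns the derivative of a univariate polynomial into a Lipschitz function. Because the preconditioning map is increasing, this bounds the slope of the objective along the whole step. The integral of that bound is exactly the conjugate term in the generalized descent condition. The argument uses the ordering of the real line and, like Theorem 4.1 of the source paper, concerns one variable only.

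## REFERENCES

Anonymous. Gradient preconditioning for non-Lipschitz smooth nonconvex optimization. Manuscript submitted for double-blind review, n.d.

Alexander Bodard and Panagiotis Patrinos. Escaping saddle points without Lipschitz smoothness: The power of nonlinear preconditioning. In *Advances in Neural Information Processing Systems*, 2025.

Ziyi Chen, Yi Zhou, Yingbin Liang, and Zhaosong Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. In *International Conference on Machine Learning*, 2023.

Emanuel Laude and Panagiotis Patrinos. Anisotropic proximal gradient. *arXiv:2210.15531*, 2022. Version of April 2024.

Emanuel Laude, Andreas Themelis, and Panagiotis Patrinos. Dualities for non-Euclidean smoothness and strong convexity under the light of generalized conjugacy. *arXiv:2112.08886*, 2021.

Flavien Léger and Pierre-Cyril Aubin-Frankowski. Gradient descent with a general cost. *arXiv:2305.04917*, 2023.

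Haochuan Li, Jian Qian, Yi Tian, Alexander Rakhlin, and Ali Jadbabaie. Convex and non-convex optimization under generalized smoothness. In *Advances in Neural Information Processing Systems*, 2023.

Chris J. Maddison, Daniel Paulin, Yee Whye Teh, and Arnaud Doucet. Dual space preconditioning for gradient descent. *SIAM Journal on Optimization*, 31(1):991–1016, 2021.

Konstantinos Oikonomidis, Jan Quan, Emanuel Laude, and Panagiotis Patrinos. Nonlinearly preconditioned gradient methods under generalized smoothness. In *International Conference on Machine Learning*, pp. 47132–47154. PMLR, 2025.

Alexander Tyurin. Toward a unified theory of gradient descent under generalized smoothness. In *International Conference on Machine Learning*, pp. 60493–60514. PMLR, 2025.

Jingzhao Zhang, Tianxing He, Suvrit Sra, and Ali Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. In *International Conference on Learning Representations*, 2020.

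## A APPENDIX

### A.1 Proof of Theorem 3.2

*Proof.* Write $D(p)=D_k(0,p)$. Summing (3) and using (1), we get

$$\eta\sum_{i=0}^T D(\nabla f(x_i))\le f(x_0)-f(x_{T+1})\le f(x_0)-f(x_\star).$$

This gives (4). Since $D\ge0$, it also gives $D(\nabla f(x_i))\to0$.

To deduce that $\nabla f(x_i)\to0$, note that $D$ is continuous, and is positive away from $0$ by strict convexity. It is also nondecreasing along rays. Indeed, for $g(t)=k(tp)$ and $0\le s\le t$, convexity gives

$$D(tp)=tg'(t)-g(t)\ge sg'(t)-g(s)\ge sg'(s)-g(s)=D(sp).$$

Hence $\inf_{\|p\|\ge\varepsilon}D(p)=\min_{\|p\|=\varepsilon}D(p)>0$ for every $\varepsilon>0$, and the claim follows. □

### A.2 Proof of Theorem 4.1

By (5), $k'(p)$ equals $p$ for $|p|\le1$ and $\operatorname{sgn}(p)|p|^{1/(N-1)}$ otherwise. Its inverse is the increasing function $\psi(s)=s\max\{1,|s|\}^{N-2}$. By (1), $k^*(u)$ equals $u^2/2$ for $|u|\le1$ and $|u|^N/N+1/2-1/N$ otherwise. That is, $k^*(u)=\int_0^u\psi(s)\,ds$.

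*Proof.* **Step 1: $v=k'\circ f'$ is $L_f$-Lipschitz.** If $f$ is affine, this holds with $L_f=0$. Otherwise, lower $n$ if necessary so that $a_n\ne0$. The quotient in (6) is continuous, and its numerator and denominator both have exact order $|x|^{n-2}$ at infinity. Hence $L_f<\infty$. Since $N\ge n$,

$$0<k''(p)\le\max\{1,|p|\}^{-\frac{N-2}{N-1}}\le\max\{1,|p|\}^{-\frac{n-2}{n-1}}\qquad\text{for }|p|\neq1.$$

So $|v'|=k''(f')\,|f''|\le L_f$ except at the finitely many points where $|f'|=1$. As $v$ is continuous, it is $L_f$-Lipschitz.

**Step 2: integrate along the step.** Put $u=v(x_i)$ and $y_s=x_{i+1}+s/L^*$, so that $y_0=x_{i+1}$ and $y_u=x_i$. Step 1 and $L^*\ge L_f$ give

$$|v(y_s)-u|\le|s-u|.$$

For $s\le u$ this implies $v(y_s)\ge s$, that is, $f'(y_s)\ge\psi(s)$. For $s\ge u$ it likewise implies $f'(y_s)\le\psi(s)$. Therefore, whatever the sign of $u$,

$$L^*\big(f(x_i)-f(x_{i+1})\big)=\int_0^u f'(y_s)\,ds\ \ge\ \int_0^u\psi(s)\,ds=k^*(u).$$

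This is (3) with $\eta=1/L^*$. □

### A.3 Proof of Corollary 4.4

*Proof.* The constant case is immediate. A nonconstant polynomial that is bounded below has compact sublevel sets, and hence a minimizer. Theorems 4.1 and 3.2 then give (4) and $f'(x_i)\to0$.

Since $v$ is $L^*$-Lipschitz, the update map $x\mapsto x-v(x)/L^*$ is nondecreasing, so the sequence $(x_i)$ is monotone. It stays in the compact set $\{f\le f(x_0)\}$ and therefore converges. Its limit is a zero of $f'$. □

### A.4 Proof of Proposition 4.5

*Proof.* Put $p=f'(x_i)$ and $u=k'(p)$. If $p=0$, both sides of (3) vanish. Otherwise, replacing $f$ and $h$ by their reflections and $x_i$ by $-x_i$ if necessary, we may assume that $p>0$. Convexity and the bound $k'(2p)\le2k'(p)$ give

$$0\le p\,h'(p)\le h(2p)\le Ck(2p)\le2Cp\,k'(2p)\le4Cpu.$$

The step length $\ell=h'(p)/L^*$ thus satisfies $L_f\ell\le u/2$. By Step 1 of Appendix A.2, $v\ge u/2$ on $[x_{i+1},x_i]$. On that interval, therefore,

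$$f'\ge\psi(u/2)\ge2^{1-N}\psi(u)=2^{1-N}p.$$

Integrating, and then applying (1) to $h\ge0$, we obtain

$$f(x_i)-f(x_{i+1})\ge\frac{2^{1-N}}{L^*}\,p\,h'(p)\ge\frac{2^{1-N}}{L^*}\,h^*(h'(p)).\qquad\square$$
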